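\documentclass[final,leqno]{siamltex}

\usepackage{amsmath,amsfonts}

\def\theequation{\thesection.\arabic{equation}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp Worst-Case Complexity Bounds for Non-Monotone Line Searches with Arbitrary Relaxation Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider line search methods in which the Armijo test is relaxed by a sequence of nonnegative terms. Without any assumption on this sequence, we prove an iteration bound that contains the bound of Grapiglia and Sachs and can be finite even when the averages of the terms tend to infinity. For every prescribed sequence, the bound is attained by steepest descent in two variables, up to a constant factor in the Lipschitz constant. This yields a necessary and sufficient condition for global convergence and the exact order of complexity of the Metropolis-based rule.
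\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Sharp Complexity Bounds for Non-Monotone Line Searches}{Sharp Complexity Bounds for Non-Monotone Line Searches}

\section{Introduction}

Methods for smooth non-convex optimization are commonly assessed by the number of iterations they may need to bring the norm of the gradient below a tolerance $\epsilon$. For monotone gradient methods this number is $\mathcal{O}(\epsilon^{-2})$ \cite{NES}, and the examples of Cartis, Gould and Toint \cite{CGT1,CGT2} show that the order is attained. An upper bound of the same order holds \cite{CST} for the non-monotone rule of Grippo, Lampariello and Lucidi \cite{GLL}.

Sachs and Sachs \cite{SAC} placed many non-monotone rules, including that of Zhang and Hager \cite{ZHA}, in one framework, in which a term $\nu_k\geq 0$ is added to the right-hand side of the Armijo test. Grapiglia and Sachs proved a bound of $\mathcal{O}(\epsilon^{-2})$ for summable $\{\nu_k\}$ in \cite{GS1}. In \cite{GS2} they obtained a complexity bound whenever the averages $\frac1T\sum_{k<T}\nu_k$ tend to zero. Under the same condition, Pinheiro and Grapiglia \cite{PG} treated constrained multiobjective problems with H\"older gradients. For a Metropolis-based rule with $\nu_k=\mathcal{O}(k^{-\theta})$ and $\theta<1$, Aminifard and Grapiglia \cite{AG} obtained the bound $\mathcal{O}(\epsilon^{-2/\theta})$. These estimates come from adding up the relaxed Armijo inequalities, so they charge each $\nu_k$ in full. We know of no lower bound that takes the sequence $\{\nu_k\}$ into account.

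In this paper we remove all assumptions on $\{\nu_k\}$ and determine the resulting complexity. At any iteration the method can use only a limited part of $\nu_k$, and we compute this part by a recursion in two scalar variables. The bound obtained in this way is never worse than the main theorem of \cite{GS2}, constants included. It can be polynomial in $1/\epsilon$ when the averages of $\{\nu_k\}$ diverge, and even when the Armijo test is skipped infinitely often. We then prove a matching lower bound for every prescribed sequence. Together, the two bounds characterize the sequences that guarantee global convergence. In particular, the averages decide convergence when $\nu_k=\mathcal{O}(k^3)$, and under no weaker growth restriction.

Section 2 contains the upper bound and Section 3 the lower bound. The convergence criteria are derived in Section 4. In Section 5 we show that the known estimates for Metropolis-based rules have the correct order.

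\section{Worst-Case Complexity Analysis}

Let $X$ be a real Hilbert space. We study the following method for minimizing a Fr\'echet differentiable function $f:X\to\mathbb{R}$. It is Algorithm 1 of \cite{GS2}, except that the relaxation terms may also be infinite.

\medskip
\noindent\textbf{Algorithm 1. (Descent Method with a Relaxed Armijo Test)}
\\[0.2cm]
\noindent\textbf{Step 0} Fix $x_0\in X$, $\alpha_0>0$ and $\beta,\rho\in(0,1)$. Let $k:=0$.\\
\noindent\textbf{Step 1} Stop if $\nabla f(x_k)=0$. Otherwise, pick $d_k$ with $\langle\nabla f(x_k),d_k\rangle<0$.\\
\noindent\textbf{Step 2} For $l=0,1,\ldots$, pick $\nu_{k,l}\in[0,+\infty]$ and test whether
\begin{equation}
f(x_k+\alpha_k\beta^l d_k)\leq f(x_k)+\rho\alpha_k\beta^l\langle\nabla f(x_k),d_k\rangle+\nu_{k,l}.
\label{eq:test}
\end{equation}
Let $l_k$ be the first $l$ that passes the test, and let $t_k=\alpha_k\beta^{l_k}$.\\
\noindent\textbf{Step 3} Let $x_{k+1}=x_k+t_kd_k$ and $\alpha_{k+1}=t_k/\beta$. Increase $k$ by one and return to Step 1.
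\medskip

\begin{remark}
The choice $\nu_{k,0}=+\infty$ means that the step is taken without a test. Untested steps also occur in the watchdog technique \cite{WATCH} and in \cite{GLL2}. Those methods can fall back on an earlier iterate, whereas Algorithm 1 has no such safeguard.
\end{remark}

We keep the first three assumptions of \cite{GS2}:
\begin{itemize}
\item[\textbf{A1}] $\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|$ for all $x,y\in X$, where $L>0$.
\item[\textbf{A2}] $f$ is bounded below on $X$ by a number $f_{low}$.
\item[\textbf{A3}] There are $c_1,c_2>0$ such that $\langle\nabla f(x_k),d_k\rangle\leq-c_1\|\nabla f(x_k)\|^2$ and $\|d_k\|\leq c_2\|\nabla f(x_k)\|$ at every iteration.
\end{itemize}
Throughout, $\Delta>0$ and $\{\nu_k\}_{k\geq0}\subset[0,+\infty]$ are such that
\begin{equation}
f(x_0)-f_{low}\leq\Delta\quad\text{and}\quad\nu_{k,l_k}\leq\nu_k\ \text{ at every iteration}.
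\label{eq:data}
\end{equation}
One may always take $\nu_k=\nu_{k,l_k}$, so rules that depend on the past iterates are included. We write $S_T=\sum_{k=0}^{T-1}\nu_k$. The fourth assumption of \cite{GS2}, which we do not make, is
\begin{itemize}
\item[\textbf{A4}] $S_T/T\to0$ as $T\to+\infty$.
\end{itemize}

We begin with two known estimates. The second is a form of Lemma 2 in \cite{GS1} and involves the constant
\begin{equation*}
\kappa_c=\rho\beta c_1\min\left\{\alpha_0,\frac{2(1-\rho)c_1}{Lc_2^2}\right\}.
\end{equation*}

\begin{lemma}
\label{lem:basic}
Under A1--A3, Step 2 terminates, and at every iteration
\begin{equation*}
\|\nabla f(x_k)\|^2\leq2L(f(x_k)-f_{low})\quad\text{and}\quad\rho c_1t_k\geq\kappa_c.
\end{equation*}
\end{lemma}

\begin{proof}
Assumption A1 implies
\begin{equation}
f(y)\leq f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2.
\label{eq:descent}
\end{equation}
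Taking $x=x_k$ and $y=x_k-\nabla f(x_k)/L$ gives the first estimate. By (\ref{eq:descent}) and A3, every trial step size not larger than $\hat t=2(1-\rho)c_1/(Lc_2^2)$ passes (\ref{eq:test}). If $l_k=0$, then $\alpha_{k+1}>\alpha_k$. If $l_k>0$, then $\alpha_{k+1}$ is a rejected step size and so exceeds $\hat t$. Hence $\alpha_k\geq\min\{\alpha_0,\hat t\}$ for all $k$. The second estimate follows from $t_k=\beta\alpha_{k+1}$.
\end{proof}

Two effects limit the use that the method can make of $\nu_k$. A step of bounded size can multiply the gap $f(x_k)-f_{low}$ only by a bounded factor. Moreover, as long as the norm of the gradient exceeds $\epsilon$, the step size can become large only if there is enough gap to pay for the decrease required in (\ref{eq:test}). To follow both effects, given $p,q>0$, we define
\begin{equation}
\begin{aligned}
E_0&=\Delta, &\qquad E_{k+1}&=E_k+\min\{\nu_k,\,s_k^2E_k\},\\
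s_0&=p, &\qquad s_{k+1}&=\min\{s_k/\beta,\,qE_{k+1}\}.
\end{aligned}
\label{eq:rec}
\end{equation}
We write $E_k(\Delta,p,q)$ when the parameters need to be shown. The sequence $\{E_k\}$ is finite and nondecreasing. Its other elementary properties are collected below.

\begin{lemma}
\label{lem:rec}
The recursion (\ref{eq:rec}) has the following properties.
\begin{itemize}
\item[(a)] $E_k\leq\Delta+S_k$ and $E_k\leq\Delta\prod(1+p^2\beta^{-2i})$, where the product is over the indices $i<k$ with $\nu_i>0$.
\item[(b)] Let $E_k'$ correspond to data $\Delta',p',q',\{\nu_k'\}$. If $C\geq1$, $\Delta'\leq C\Delta$, $p'\leq p$, $Cq'\leq q$ and $\nu_k'\leq\nu_k$ for all $k$, then $E_k'\leq CE_k$ for all $k$.
\item[(c)] If $p\geq c>0$ and $qE_j\geq c(j+1)$ for $1\leq j\leq k$, then $s_k\geq c(1-\beta)(k+1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from (\ref{eq:rec}) and $s_i\leq p\beta^{-i}$. In (b), the pair of inequalities $E_k'\leq CE_k$, $s_k'\leq s_k$ holds for $k=0$ and is preserved by (\ref{eq:rec}). For (c), unrolling the recursion gives $s_k\geq\min_{0\leq j\leq k}c(j+1)\beta^{-(k-j)}$. Now use $\beta^{-n}\geq(1-\beta)(n+1)$ and $(j+1)(k-j+1)\geq k+1$.
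\end{proof}

We can now state the upper bound. Let $\Gamma=1/(\beta\min\{1,\rho c_1\})$.

\begin{theorem}
\label{thm:upper}
Assume A1--A3. Let $\epsilon>0$, $\lambda\geq\Gamma c_2L$ and $E_k=E_k(\Delta,\lambda\alpha_0,\lambda\epsilon^{-2})$. If the integer $T\geq1$ satisfies
\begin{equation}
E_T\leq\kappa_c\epsilon^2T,
\label{eq:stop}
\end{equation}
then Algorithm 1 generates an iterate $x_k$ with $k<T$ and $\|\nabla f(x_k)\|\leq\epsilon$.
\end{theorem}

\begin{proof}
Suppose that $\|\nabla f(x_k)\|>\epsilon$ for $k=0,\ldots,T-1$, and let $\delta_k=f(x_k)-f_{low}\geq0$. By A3 and the Cauchy--Schwarz inequality, $c_1\leq c_2$. Hence $\lambda\geq L/\beta$. We prove by induction that, for $k=0,\ldots,T$,
\begin{equation}
\delta_k\leq E_k-\kappa_c\epsilon^2k\quad\text{and}\quad\alpha_k\leq\Gamma s_k/\lambda,
\label{eq:ind}
\end{equation}
and that the first inequality is strict for $k\geq1$. For $k=T$ this contradicts (\ref{eq:stop}).

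The case $k=0$ holds because $\Gamma\geq1$. Assume (\ref{eq:ind}) for some $k<T$. Then
\begin{equation}
\alpha_{k+1}\leq\alpha_k/\beta\leq\Gamma s_k/(\beta\lambda).
\label{eq:grow}
\end{equation}
It therefore suffices to show that
\begin{equation}
\delta_{k+1}<\delta_k+(E_{k+1}-E_k)-\kappa_c\epsilon^2\quad\text{and}\quad\alpha_{k+1}\leq\Gamma E_{k+1}\epsilon^{-2}.
\label{eq:goal}
\end{equation}

Suppose first that $\nu_k\leq s_k^2E_k$, so that $E_{k+1}=E_k+\nu_k$. By (\ref{eq:test}) and A3,
\begin{equation*}
0\leq\delta_{k+1}<\delta_k+\nu_k-\rho c_1t_k\epsilon^2.
\end{equation*}
With Lemma \ref{lem:basic}, this gives the first inequality in (\ref{eq:goal}). It also gives $\rho c_1t_k\epsilon^2\leq E_{k+1}$, and the second inequality follows from $\alpha_{k+1}=t_k/\beta$.

Suppose now that $\nu_k>s_k^2E_k$, so that $E_{k+1}=(1+s_k^2)E_k$. By (\ref{eq:descent}), A3 and Lemma \ref{lem:basic},
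\begin{align*}
\delta_{k+1}&\leq\delta_k-c_1t_k\|\nabla f(x_k)\|^2+\frac L2c_2^2t_k^2\|\nabla f(x_k)\|^2\\
&<\delta_k-\kappa_c\epsilon^2+(Lc_2t_k)^2\delta_k.
\end{align*}
Since $Lc_2t_k\leq Lc_2\alpha_k\leq s_k$ and $\delta_k\leq E_k$, the first inequality in (\ref{eq:goal}) follows. Lemma \ref{lem:basic} also gives $2LE_k\geq\epsilon^2$, whence
\begin{equation*}
E_{k+1}\geq2s_kE_k\geq\frac{s_k\epsilon^2}{L}\geq\frac{s_k\epsilon^2}{\beta\lambda}.
\end{equation*}
Together with (\ref{eq:grow}), this is the second inequality in (\ref{eq:goal}).
\end{proof}

\begin{remark}
The main theorem of \cite{GS2} (Theorem 2.7 in the arXiv version) assumes A4. It reaches the same conclusion when $T\geq2(f(x_0)-f_{low})/(\kappa_c\epsilon^2)$ and $S_{T'}\leq\kappa_c\epsilon^2T'/2$ for all $T'\geq T$. By Lemma \ref{lem:rec}(a), such a $T$ satisfies (\ref{eq:stop}) with $\Delta=f(x_0)-f_{low}$. Thus Theorem \ref{thm:upper} contains that result. As in \cite{GS1,GS2}, iteration bounds also bound function evaluations, because $\sum_{k<T}(l_k+1)=2T+\log(\alpha_T/\alpha_0)/\log\beta$ and $\alpha_T$ is bounded away from zero.
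\end{remark}

It is convenient to express the bound through a single constant. Let
\begin{equation*}
N(\lambda,\Delta,\epsilon)=\inf\left\{T\geq1:\ \lambda E_T(\Delta,\lambda\alpha_0,\lambda\epsilon^{-2})\leq\epsilon^2T\right\},
\end{equation*}
with $\inf\emptyset=+\infty$, and let $\lambda_*=\max\{\Gamma c_2L,1/\kappa_c\}$. By Theorem \ref{thm:upper}, for every $\lambda\geq\lambda_*$ at most $N(\lambda,\Delta,\epsilon)$ iterations are needed to reach $\|\nabla f(x_k)\|\leq\epsilon$.

The following consequence does not depend on the size of the largest terms $\nu_k$.

\begin{corollary}
\label{cor:skip}
Assume A1--A3. Let $\mathcal K$ be a set of indices with $V=\sum_{k\notin\mathcal K}\nu_k<+\infty$, and let $m(T)$ be the number of elements of $\mathcal K$ smaller than $T$. If $\epsilon^2\leq\Delta/\alpha_0$ and
\begin{equation*}
T\geq\left(1+\lambda_*(\Delta+V)\epsilon^{-2}\right)^{3^{m(T)}},
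\end{equation*}
then $\|\nabla f(x_k)\|\leq\epsilon$ for some $k<T$.
\end{corollary}

\begin{proof}
Consider (\ref{eq:rec}) with any $p\leq q\Delta$, so that $s_k\leq qE_k$ for all $k$. Let
\begin{equation*}
z_k=1+qE_k+q\sum_{i\geq k,\ i\notin\mathcal K}\nu_i.
\end{equation*}
If $k\notin\mathcal K$, then $z_{k+1}\leq z_k$. If $k\in\mathcal K$, then $z_{k+1}\leq z_k+(z_k-1)^3\leq z_k^3$. Hence
\begin{equation}
qE_T\leq\left(1+q(\Delta+V)\right)^{3^{m(T)}}.
\label{eq:cube}
\end{equation}
For $p=\lambda_*\alpha_0$ and $q=\lambda_*\epsilon^{-2}$, this gives $N(\lambda_*,\Delta,\epsilon)\leq T$.
\end{proof}

In particular, if the test is skipped at $m$ arbitrary iterations and the remaining terms are summable, then $\mathcal{O}(\epsilon^{-2\cdot3^m})$ iterations suffice. The constant does not depend on where the test is skipped. A polynomial bound is also possible when it is skipped infinitely often.

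\begin{example}
Let $k_0=1$ and $k_{j+1}=2^{k_j^2}$. Let the terms $\nu_{k_j}\in[0,+\infty]$ be arbitrary, and let all other terms be zero. For instance, $\nu_{k_j}=k_{j+1}^2$ gives $S_T/T\geq T$ for all $T\geq2$. Nevertheless, Algorithm 1 needs at most $\epsilon^{-6-o(1)}$ iterations as $\epsilon\to0$.

Indeed, let $q=\lambda_*\epsilon^{-2}$ be large, and let $j$ be the first index with $k_{j+1}\geq q^4$. Then $k_{j-1}^2<4\log_2q$ and $\sum_{i<j}k_i\leq2k_{j-1}$, so Lemma \ref{lem:rec}(a) gives $E_{k_j}\leq q^{o(1)}$. For $T\leq q^4$ we obtain $E_T\leq E_{k_j}+q^2E_{k_j}^3\leq q^{2+o(1)}$. Therefore $N(\lambda_*,\Delta,\epsilon)\leq q^{3+o(1)}$.
\end{example}

\section{Matching Lower Bounds}

We now show that (\ref{eq:rec}) describes the worst case for every sequence $\{\nu_k\}$. By the \textit{gradient instance} of Algorithm 1 we mean the one with $X=\mathbb{R}^2$, $x_0=0$, $d_k=-\nabla f(x_k)$ and $\nu_{k,l}=\nu_k$ for all $k$ and $l$.

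Following Cartis, Gould and Toint \cite{CGT1,CGT2}, we prescribe values and gradients at the iterates and then interpolate. Here we must also force the rejection of longer trial steps, and the rejected points must stay away from later iterates. The next lemma uses the second variable for this purpose.

\begin{lemma}
\label{lem:interp}
Let $\mu>0$, and let $\{v_k\}$, $\{\gamma_k\}$, $\{h_k\}$ be positive sequences such that $\sum_kh_k=+\infty$ and, for all $k$,
\begin{equation}
|v_{k+1}-v_k|\leq\mu h_k^2,\qquad\max\{\gamma_k,\gamma_{k+1}\}\leq\mu h_k,\qquad\gamma_k^2\leq\mu v_k.
\label{eq:compat}
\end{equation}
Then there are vectors $u_k=(1,\zeta_k)$, with $\zeta_k\in\{-1,0,1\}$, and a differentiable function $f:\mathbb{R}^2\to[0,+\infty)$ with the following properties. The gradient of $f$ is Lipschitz continuous with constant $C_0\mu$, where $C_0$ depends only on $\beta$. The points $x_k=\sum_{j<k}h_ju_j$ satisfy
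\begin{equation}
f(x_k)=v_k,\qquad\nabla f(x_k)=-\gamma_ku_k,
\label{eq:jets}
\end{equation}
and
\begin{equation}
f(x_k+\beta^{-i}h_ku_k)>v_k+\mu h_k^2\quad\text{for }i=1,2.
\label{eq:reject}
\end{equation}
\end{lemma}

\begin{proof}
\textit{Choice of the directions.} Let $\xi_k=\sum_{j<k}h_j$. Given slopes $\{\zeta_k\}$, let $P:\mathbb{R}\to\mathbb{R}$ be the continuous function that vanishes on $(-\infty,0]$ and has slope $\zeta_k$ on $[\xi_k,\xi_{k+1}]$. For $z=(z^{(1)},z^{(2)})$, put $D(z)=|z^{(2)}-P(z^{(1)})|$. The function $D$ is $2$-Lipschitz and vanishes at every $x_k$.

Let $y_{k,i}=x_k+\beta^{-i}h_ku_k$ and $a_{k,i}=(\beta^{-i}-1)h_k$. Since $y_{k,i}=x_{k+1}+a_{k,i}u_k$, we have
\begin{equation*}
D(y_{k,i})=a_{k,i}\,|\zeta_k-\bar\zeta_{k,i}|,
\end{equation*}
where $\bar\zeta_{k,i}\in[-1,1]$ is the mean slope of $P$ on $[\xi_{k+1},\xi_{k+1}+a_{k,i}]$. This mean depends on finitely many slopes $\zeta_j$, all with $j>k$. Once these are fixed, each of the two conditions
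\begin{equation}
|\zeta_k-\bar\zeta_{k,i}|\geq1/2,\qquad i=1,2,
\label{eq:slopes}
\end{equation}
excludes at most one of the three values of $\zeta_k$. Thus, for any $n$, we can satisfy (\ref{eq:slopes}) for all $k\leq n$ by setting $\zeta_j=0$ for $j>n$ and choosing $\zeta_n,\ldots,\zeta_0$ in this order. A subsequence of these choices converges coordinatewise as $n\to+\infty$. Its limit satisfies (\ref{eq:slopes}) for all $k$, because each condition involves finitely many coordinates. For these slopes,
\begin{equation}
(1-\beta)h_k/2\leq D(y_{k,i})\leq2\beta^{-2}h_k.
\label{eq:dist}
\end{equation}

\textit{Values.} Define $\varphi(\xi)=v_0$ for $\xi\leq0$ and
\begin{equation*}
\varphi(\xi_k+rh_k)=v_k+(v_{k+1}-v_k)(3r^2-2r^3),\qquad0\leq r\leq1.
\end{equation*}
Then $\varphi>0$, $\varphi'(\xi_k)=0$, and $\varphi'$ is $6\mu$-Lipschitz by (\ref{eq:compat}). In particular,
\begin{equation}
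|\varphi(\xi)-v_k|\leq3\mu(\xi-\xi_k)^2\quad\text{for all }\xi\text{ and }k.
\label{eq:phi}
\end{equation}

\textit{Gradients.} Fix a smooth function $\chi:\mathbb{R}^2\to[0,1]$ that equals $1$ near the origin and is supported in the unit disc. Let $r_k=\gamma_k/(4\mu)$ and
\begin{equation*}
A_k(z)=-\gamma_k\langle u_k,z-x_k\rangle\,\chi\big((z-x_k)/r_k\big).
\end{equation*}
By (\ref{eq:compat}), both $r_k$ and $r_{k+1}$ are at most $h_k/4$, so the supports of the $A_k$ are disjoint. Since $\gamma_k/r_k=4\mu$, their Hessians are bounded by an absolute multiple of $\mu$. Also, $|A_k|\leq\sqrt2\gamma_kr_k\leq6\mu r_k^2$. On the support of $A_k$ we therefore have
\begin{equation}
\varphi(z^{(1)})+A_k(z)\geq v_k-9\mu r_k^2=v_k-\frac{9\gamma_k^2}{16\mu}\geq0.
\label{eq:pos}
\end{equation}

\textit{Rejected points.} Let $R_k=(1-\beta)h_k/8$ and
\begin{equation*}
B_{k,i}(z)=6\mu\beta^{-4}h_k^2\,\chi\big((z-y_{k,i})/R_k\big),\qquad i=1,2.
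\end{equation*}
The Hessian of $B_{k,i}$ is bounded by $\mu$ times a constant depending only on $\beta$. By (\ref{eq:dist}), every $z$ in the support of $B_{k,i}$ satisfies
\begin{equation*}
(1-\beta)h_k/4\leq D(z)\leq3\beta^{-2}h_k\quad\text{and}\quad\xi_{k+1}\leq z^{(1)}\leq\xi_k+2\beta^{-2}h_k.
\end{equation*}
Hence this support contains none of the points $x_j$. Moreover, for such a $z$, the interval $[\xi_k,\xi_{k+1}]$ has length at least $\beta^2D(z)/3>0$ and lies in
\begin{equation*}
\left[z^{(1)}-\frac{8D(z)}{\beta^2(1-\beta)},\ z^{(1)}\right].
\end{equation*}
For a given $z$, this can happen for at most $24/(\beta^4(1-\beta))$ values of $k$.

\textit{The function.} Set
\begin{equation*}
f(z)=\varphi(z^{(1)})+\sum_kA_k(z)+\sum_k\big(B_{k,1}(z)+B_{k,2}(z)\big).
\end{equation*}
The sums are locally finite because $\xi_k\to+\infty$. The bounds on the Hessians and on the overlap of the supports give the Lipschitz constant $C_0\mu$. Property (\ref{eq:jets}) holds by construction, and $f\geq0$ by (\ref{eq:pos}).

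It remains to check (\ref{eq:reject}) at $y=y_{k,i}$. At most one $A_j$ is nonzero at $y$. For this $j$ we have $j\geq k+1$, since $y^{(1)}>\xi_{k+1}$. Then $y^{(1)}\geq\xi_j-r_j\geq\xi_{j-1}+3r_j\geq\xi_k+3r_j$. It follows that $r_j\leq\beta^{-2}h_k/3$ and $|A_j(y)|\leq\mu\beta^{-4}h_k^2$. With (\ref{eq:phi}), we get $f(y)\geq v_k+(6-3-1)\mu\beta^{-4}h_k^2>v_k+\mu h_k^2$.
\end{proof}

From now on, $\eta=(1-\beta)^2/240$. The next theorem shows that the gradient norms can be kept above any sequence whose squares fit within the budget given by (\ref{eq:rec}).

\begin{theorem}
\label{thm:lower}
There is a constant $C_1\geq1$, depending only on $\beta$, with the following property. Let $\{\nu_k\}\subset[0,+\infty]$ be arbitrary, let $\lambda,\Delta,\epsilon>0$ satisfy
\begin{equation}
\lambda\alpha_0\geq1/\beta\quad\text{and}\quad\alpha_0\epsilon^2\leq\beta\eta\Delta,
\label{eq:regime}
\end{equation}
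and let $E_k=E_k(\Delta,\lambda\alpha_0,\lambda\epsilon^{-2})$. Suppose that the numbers $\epsilon_k\in[0,\epsilon]$ satisfy
\begin{equation}
\sum_{i=0}^k\epsilon_i^2\leq2\lambda E_k\quad\text{for all }k.
\label{eq:budget}
\end{equation}
Then there is $f:\mathbb{R}^2\to[0,+\infty)$, with $f(0)=\Delta$ and a $C_1\lambda$-Lipschitz gradient, on which the gradient instance gives
\begin{equation*}
\|\nabla f(x_k)\|>\epsilon_k\quad\text{and}\quad f(x_{k+1})-f(x_k)\leq E_{k+1}-E_k\quad\text{for all }k.
\end{equation*}
\end{theorem}

\begin{proof}
Let $w_k=E_{k+1}-E_k$ and
\begin{equation*}
J=\{0\}\cup\{k:\ E_{k+1}\geq E_k/\beta\}.
\end{equation*}
By (\ref{eq:regime}), we have $\epsilon^2\leq\eta\lambda\Delta$ and $s_k\geq\lambda\alpha_0\geq1/\beta$ for all $k$. Consequently,
\begin{equation}
w_k=\nu_k<E_k/\beta\quad\text{for }k\notin J.
\label{eq:offJ}
\end{equation}
For $k\in J$, the term $\nu_k$ may be too large to allow any rejection. We will arrange that the first trial step is the desired one at these indices.

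\textit{Step sizes.} Let $\Lambda=\{\alpha_0\beta^j:j\in\mathbb{Z}\}$, and let $[a]$ be the largest element of $\Lambda$ not exceeding $a>0$. Thus $\beta a<[a]\leq a$ and $[a/\beta]=[a]/\beta$. Put
\begin{equation*}
t_*=[\eta/\lambda],\qquad b_0=\alpha_0,\qquad b_{k+1}=\min\left\{b_k/\beta,\,[\eta E_{k+1}\epsilon^{-2}]\right\}.
\end{equation*}
By (\ref{eq:regime}), $t_*\leq\beta\alpha_0$ and $[\eta E_0\epsilon^{-2}]\geq\alpha_0/\beta$. Induction on $k$ now gives
\begin{equation}
\beta\eta s_k/\lambda\leq b_k\leq\eta E_k\epsilon^{-2},\qquad b_{k+1}\in\{b_k,b_k/\beta\},\qquad b_{k+1}=b_k/\beta\ \text{ if }k\in J.
\label{eq:b}
\end{equation}
In particular, $b_j\beta^{|k-j|}\leq b_k$ for all $j$ and $k$. Define
\begin{equation*}
t_k=\max\Big\{t_*,\ \max_{j\in J}b_j\beta^{|k-j|}\Big\}\in\Lambda.
\end{equation*}
Then $t_k\leq b_k$, with equality for $k\in J$, and
\begin{equation}
t_0=\alpha_0,\qquad t_{k+1}/t_k\in\{\beta,1,1/\beta\},\qquad t_k=t_{k-1}/\beta\ \text{ for }k\in J\setminus\{0\}.
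\label{eq:t}
\end{equation}
To verify the last claim, it suffices to show that no term defining $t_{k-1}$ exceeds $\beta b_k$. This is clear for $t_*$. If $j\in J$ and $j<k$, then $b_j=\beta b_{j+1}\leq\beta b_k$. If $j\geq k$, then $b_j\beta^{j-k+1}\leq\beta b_k$.

Next we estimate the sum of the step sizes. For $i\leq k<j$ we have $b_j\beta^{j-i}\leq b_k\beta^{k-i}$, and so
\begin{equation*}
t_i-t_*\leq b_k\beta^{k-i}+\sum_{j\in J,\ j\leq k}b_j\beta^{|i-j|}\quad\text{for }i\leq k.
\end{equation*}
Along $J\setminus\{0\}$, the numbers $E_j$ grow at least by the factor $1/\beta$ from one index to the next. Hence $\sum_{j\in J,\,j\leq k}E_j\leq2E_k/(1-\beta)$, and (\ref{eq:b}) yields
\begin{equation*}
\sum_{i=0}^k(t_i-t_*)\leq\frac{5\eta E_k}{(1-\beta)^2\epsilon^2}.
\end{equation*}
Let $e_k=\epsilon_k+\epsilon/(k+1)\leq2\epsilon$. By (\ref{eq:budget}), $\sum_{i\leq k}e_i^2\leq4\lambda E_k+4\epsilon^2\leq8\lambda E_k$. Since $t_*\leq\eta/\lambda$, we conclude that
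\begin{equation}
\sum_{i=0}^kt_ie_i^2\leq8\eta E_k+\frac{20\eta E_k}{(1-\beta)^2}\leq\frac{28\eta E_k}{(1-\beta)^2}.
\label{eq:sumt}
\end{equation}

\textit{Gradient norms.} Let $\tau_k=t_k/t_*\geq1$. For $k\in J$, (\ref{eq:b}) gives $\tau_k\geq\beta s_k$. Combining this with $w_k\leq s_k^2E_k$, and using (\ref{eq:offJ}) for $k\notin J$, we obtain
\begin{equation}
w_k\leq\beta^{-2}\tau_k^2E_k\quad\text{and}\quad E_{k+1}\leq2\beta^{-2}\tau_k^2E_k\quad\text{for all }k.
\label{eq:w}
\end{equation}
We claim that there are numbers $G_k\in I_k:=[0,\eta\beta^{-2}E_k]$ such that
\begin{equation}
G_k=\max\left\{t_*e_k^2,\ \frac{\eta w_k}{\tau_k^2},\ \frac{\beta^2G_{k+1}}{2\tau_k^2}\right\}\quad\text{for all }k.
\label{eq:G}
\end{equation}
Indeed, $t_*e_k^2\leq4\eta\epsilon^2/\lambda\leq\eta\Delta$. By (\ref{eq:w}), the right-hand side of (\ref{eq:G}) is then a continuous nondecreasing function of $G_{k+1}$ that maps $I_{k+1}$ into $I_k$. Solve (\ref{eq:G}) backwards from $G_n=0$. For each $k$, the resulting value lies in $I_k$ and is nondecreasing in $n$. The limits as $n\to+\infty$ prove the claim.

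Define
\begin{equation*}
\gamma_k=\sqrt{G_k/t_*}\geq e_k,\qquad h_k=t_k\gamma_k,\qquad\pi_k=t_k\gamma_k^2=\tau_kG_k\geq G_k.
\end{equation*}
By (\ref{eq:G}), $\pi_i\leq t_ie_i^2+\eta w_i+\beta^2G_{i+1}/2$. We sum over $i\leq k$, using $G_{i+1}\leq\pi_{i+1}$ for $i<k$ and $G_{k+1}\in I_{k+1}$. With (\ref{eq:sumt}), this gives
\begin{equation*}
\frac12\sum_{i=0}^k\pi_i\leq\frac{28\eta E_k}{(1-\beta)^2}+\frac32\eta E_{k+1}\leq\frac{E_{k+1}}{8}.
\end{equation*}

\textit{Function values.} Let $v_k=E_k-2\sum_{i<k}\pi_i$. Then $v_0=\Delta$ and $v_k\geq E_k/2$. Put
\begin{equation*}
\mu=\frac{2}{\beta^2\eta t_*}\leq\frac{2\lambda}{\beta^3\eta^2}.
\end{equation*}
Since $h_k^2/t_*=\tau_k^2G_k$, it follows from (\ref{eq:G}) that each of $\eta w_k$, $\pi_k$ and $\beta^2G_{k+1}/2$ is at most $h_k^2/t_*$. Therefore
\begin{equation}
|v_{k+1}-v_k|\leq w_k+2\pi_k\leq\mu h_k^2,
\label{eq:wh}
\end{equation}
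and
\begin{equation*}
\gamma_k\leq\frac{h_k}{t_*}\leq\mu h_k,\qquad\gamma_{k+1}\leq\frac{\sqrt2h_k}{\beta t_*}\leq\mu h_k,\qquad\gamma_k^2\leq\frac{\eta E_k}{\beta^2t_*}\leq\mu v_k.
\end{equation*}
Also, $h_k\geq t_*\epsilon/(k+1)$, so $\sum_kh_k=+\infty$. Let $f$, $u_k$ and $x_k$ be given by Lemma \ref{lem:interp}. Then $\nabla f$ is $C_1\lambda$-Lipschitz with $C_1=\max\{1,2C_0\beta^{-3}\eta^{-2}\}$.

\textit{The run.} We show by induction that the gradient instance visits the points $x_k$ with step sizes $t_k$. At $x_k$, the direction is $d_k=\gamma_ku_k$. The first trial step size is $\alpha_0$ if $k=0$ and $t_{k-1}/\beta$ otherwise. By (\ref{eq:t}), it equals $\beta^{-m}t_k$ with $m\in\{0,1,2\}$, and $m=0$ if $k\in J$. If $m\geq1$, then $\nu_k=w_k\leq\mu h_k^2$ by (\ref{eq:offJ}) and (\ref{eq:wh}). Hence, by (\ref{eq:reject}), the step sizes $\beta^{-i}t_k$ with $1\leq i\leq m$ are rejected. The step size $t_k$ leads to $x_{k+1}$. It is accepted, because $\|d_k\|^2\leq2\gamma_k^2$ and so
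\begin{equation*}
v_{k+1}=v_k+w_k-2t_k\gamma_k^2\leq v_k+\nu_k-\rho t_k\|d_k\|^2.
\end{equation*}
Finally, $\|\nabla f(x_k)\|\geq\gamma_k\geq e_k>\epsilon_k$ and $v_{k+1}-v_k\leq w_k$.
\end{proof}

We can now compare the two bounds. Fix $\alpha_0,\beta,\rho$, a sequence $\{\nu_k\}$, and constants $c_1\leq1\leq c_2$, so that A3 admits steepest descent. Let $W(L,\Delta,\epsilon)$ be the supremum of $\inf\{k:\|\nabla f(x_k)\|\leq\epsilon\}$ over all spaces, functions and runs of Algorithm 1 that satisfy A1--A3 and (\ref{eq:data}).

\begin{theorem}
\label{thm:sharp}
There is a constant $C_2$, depending only on $\beta,\rho,c_1,c_2$, such that for every sequence $\{\nu_k\}\subset[0,+\infty]$,
\begin{equation*}
N(L/C_1,\Delta,\epsilon)\leq W(L,\Delta,\epsilon)\leq N(C_2L,\Delta,\epsilon)
\end{equation*}
whenever $L\geq C_1/(\beta\alpha_0)$ and $\epsilon^2\leq\beta\eta\Delta/\alpha_0$. The lower bound holds already for the gradient instance.
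\end{theorem}

\begin{proof}
Since $1/\alpha_0\leq L$, we have $\lambda_*\leq C_2L$ for a constant $C_2$ of the stated kind. This gives the upper bound.

For the lower bound, let $\lambda=L/C_1$ and $N=N(\lambda,\Delta,\epsilon)$. Then (\ref{eq:regime}) holds. Take $\epsilon_k=\epsilon$ for $k<N$ and $\epsilon_k=0$ otherwise. For $k<N$ we have $k\epsilon^2\leq\lambda E_k$ and $\epsilon^2\leq\lambda E_k$, which gives (\ref{eq:budget}). For $k\geq N$, (\ref{eq:budget}) follows because $\{E_k\}$ is nondecreasing. Now apply Theorem \ref{thm:lower}.
\end{proof}

\begin{remark}
The exponent $2\cdot3^m$ obtained after Corollary \ref{cor:skip} cannot be lowered. Assume (\ref{eq:regime}), and let $q=\lambda\epsilon^{-2}$ and $n=\lceil3^m\log(1+q\Delta)/\log(1/\beta)\rceil$. Take $\nu_k=+\infty$ on $\mathcal K=\{n,2n,\ldots,mn\}$ and $\nu_k=0$ elsewhere. By (\ref{eq:cube}), $qE_k\leq\beta^{-n}$ for all $k$. For $k\in\mathcal K$, it follows that $s_k=\min\{\beta^{-n}s_{k-n},qE_k\}=qE_k$, and hence $qE_{k+1}\geq(qE_k)^3$. For small $\epsilon$ we have $N(\lambda,\Delta,\epsilon)\geq q\Delta>mn$, and therefore $N(\lambda,\Delta,\epsilon)\geq(q\Delta)^{3^m}$.
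\end{remark}

For sequences of moderate growth the recursion can be replaced by the partial sums. This covers every sequence satisfying A4, since then $\nu_k\leq S_{k+1}=o(k)$.

\begin{corollary}
\label{cor:moderate}
Assume (\ref{eq:regime}) and $\nu_k\leq B(k+1)^2$ for all $k$, where $B>0$. Let $c=\min\{1,(1-\beta)^2\Delta/(4B)\}$ and $T_a=\inf\{T\geq1:\lambda(\Delta+aS_T)\leq\epsilon^2T\}$. Then
\begin{equation*}
T_c\leq N(\lambda,\Delta,\epsilon)\leq T_1.
\end{equation*}
\end{corollary}

\begin{proof}
The upper bound is Lemma \ref{lem:rec}(a). Let $N=N(\lambda,\Delta,\epsilon)$ be finite. For $1\leq j<N$ we have $\lambda\epsilon^{-2}E_j>j\geq(j+1)/2$. By Lemma \ref{lem:rec}(c), $s_k^2E_k\geq(1-\beta)^2(k+1)^2\Delta/4\geq c\nu_k$ for $k<N$. Hence $\Delta+cS_N\leq E_N\leq\epsilon^2N/\lambda$, which gives $T_c\leq N$.
\end{proof}

\section{Global Convergence Results}

The two bounds identify the weakest assumption on $\{\nu_k\}$ that can replace A4:
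\begin{itemize}
\item[\textbf{A4$^*$}] $\displaystyle\liminf_{T\to+\infty}\frac{E_T(1,M,M)}{T}=0$ for every $M\geq1$.
\end{itemize}
This condition involves only the sequence $\{\nu_k\}$ and the parameter $\beta$.

\begin{theorem}
\label{thm:liminf}
If A4$^*$ holds, then every run of Algorithm 1 satisfying A1--A3 and (\ref{eq:data}) either stops at a critical point or has $\liminf_{k\to+\infty}\|\nabla f(x_k)\|=0$. If A4$^*$ fails, then for any $\alpha_0$ and $\rho$ there is $f:\mathbb{R}^2\to\mathbb{R}$ satisfying A1 and A2 on which the gradient instance has $\inf_k\|\nabla f(x_k)\|>0$.
\end{theorem}

\begin{proof}
Assume A4$^*$ and fix $\epsilon>0$. Let $p=\lambda_*\alpha_0$, $q=\lambda_*\epsilon^{-2}$, $C=\max\{1,\Delta\}$ and $M=\max\{1,p,Cq\}$. By Lemma \ref{lem:rec}(b), $E_T(\Delta,p,q)\leq CE_T(1,M,M)$. Thus (\ref{eq:stop}) holds for some $T$, and some iterate has $\|\nabla f(x_k)\|\leq\epsilon$. Since $\epsilon$ is arbitrary, the first statement follows.

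If A4$^*$ fails, there are $M\geq1$ and $c>0$ with $E_T(1,M,M)\geq cT$ for all $T\geq1$. Take $\Delta=1$ and $\lambda=\max\{M,1/\beta\}/\alpha_0$. Choose $\epsilon$ so small that (\ref{eq:regime}) holds and $\lambda\epsilon^{-2}>\max\{M,1/c\}$. Lemma \ref{lem:rec}(b) gives $\lambda E_k(1,\lambda\alpha_0,\lambda\epsilon^{-2})\geq\epsilon^2\max\{1,k\}$ for all $k$. Hence Theorem \ref{thm:lower} applies with $\epsilon_k\equiv\epsilon$.
\end{proof}

The next corollary makes A4$^*$ explicit in several cases. Parts (a) and (b) show that cubic growth is the exact limit up to which the averages decide convergence.

\begin{corollary}
\label{cor:cubic}
The following statements hold.
\begin{itemize}
\item[(a)] The condition $\liminf_{T\to+\infty}S_T/T=0$ implies A4$^*$. If $\nu_k\leq B(k+1)^3$ for some $B$ and all $k$, the two conditions are equivalent.
\item[(b)] For any positive numbers $\omega_k\to+\infty$, there is a sequence with $\nu_k\leq\omega_kk^3$ for all $k$ that satisfies A4$^*$ although $S_T/T\to+\infty$.
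\item[(c)] Let $r>1$. Let $\nu_k=+\infty$ at the indices $k_j=\lfloor2^{r^j}\rfloor$, $j\geq0$, and $\nu_k=0$ elsewhere. Then A4$^*$ holds if and only if $r>3$.
\end{itemize}
\end{corollary}

\begin{proof}
Write $E_k=E_k(1,M,M)$.

(a) The first claim follows from $E_T\leq1+S_T$. If $\liminf S_T/T>0$, there is $c\in(0,1]$ with $1+S_j\geq c(j+1)$ for all $j$. Take $M\geq1$ with $M^2c^3(1-\beta)^2\geq B$. Suppose that $E_j=1+S_j$ for $j\leq k$. Then Lemma \ref{lem:rec}(c) gives $s_k\geq Mc(1-\beta)(k+1)$, so that $s_k^2E_k\geq B(k+1)^3\geq\nu_k$. By induction, $E_k=1+S_k$ for all $k$, and A4$^*$ fails.

(b) Choose $k_0\geq1$ such that $\omega_k\geq32$ for $k\geq k_0$, and define
\begin{equation*}
n_j=\Big\lfloor\inf_{k\geq k_j}\omega_k^{1/5}\Big\rfloor,\qquad k_{j+1}=n_j^4k_j^3,\qquad\nu_{k_j}=n_jk_{j+1}\leq\omega_{k_j}k_j^3.
\end{equation*}
Let all other terms be zero. The integers $n_j\geq2$ are nondecreasing and tend to infinity. For $k_j<T\leq k_{j+1}$ we have $S_T/T\geq n_j$. On the other hand, $E_{k_j}\leq1+S_{k_j}\leq3n_jk_j$. Since $s_k\leq ME_k$,
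\begin{equation*}
E_{k_{j+1}}=E_{k_j+1}\leq2M^2E_{k_j}^3\leq54M^2\,\frac{k_{j+1}}{n_j}.
\end{equation*}
This proves A4$^*$.

(c) By (\ref{eq:cube}), $E_{k_j}\leq(1+M)^{3^j}$, which is $o(k_j)$ if $r>3$. If $r\leq3$, then $k_{j+1}\leq(k_j+1)^3$. Replacing each $\nu_{k_j}$ by $(k_j+1)^3$ gives a smaller sequence with $S_T\geq T$ for $T>2$. By (a), this sequence violates A4$^*$. By Lemma \ref{lem:rec}(b), so does $\{\nu_k\}$.
\end{proof}

Summable sequences are known to give convergence of the whole sequence of gradients and a bound of $\mathcal{O}(\epsilon^{-2})$; see \cite{SAC,GS1}. We show that a summable tail is necessary for each of these properties.

\begin{theorem}
\label{thm:lim}
Let $\{\nu_k\}\subset[0,+\infty]$ be fixed, independently of $\epsilon$. Let $L\geq C_1/(\beta\alpha_0)$ and $\Delta>0$. The following statements are equivalent:
\begin{itemize}
\item[(a)] $\sum_k\min\{\nu_k,1\}<+\infty$;
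\item[(b)] $W(L,\Delta,\epsilon)=\mathcal{O}(\epsilon^{-2})$ as $\epsilon\to0$;
\item[(c)] every infinite run satisfying A1--A3 and (\ref{eq:data}) has $\lim_{k\to+\infty}\|\nabla f(x_k)\|=0$.
\end{itemize}
\end{theorem}

\begin{proof}
If (a) holds, then $\sum_{k\geq n}\nu_k<+\infty$ for some $n$. By Lemma \ref{lem:rec}(a), $E_n$ is bounded independently of $\epsilon$, and hence so is $\sup_kE_k$. This gives (b). Statement (c) follows by summing $\kappa_c\|\nabla f(x_k)\|^2\leq f(x_k)-f(x_{k+1})+\nu_k$ over $k\geq n$.

Suppose that (a) fails. Let $\lambda=L/C_1$ and let $\epsilon$ satisfy (\ref{eq:regime}). Then $s_k\geq1$, so
\begin{equation*}
E_T\geq\sum_{k<T}\min\{\nu_k,\Delta\}.
\end{equation*}
The right-hand side does not depend on $\epsilon$ and tends to infinity with $T$. The number $N=N(\lambda,\Delta,\epsilon)$ is at least $\lambda\Delta\epsilon^{-2}$, and it satisfies $\epsilon^2N\geq\lambda E_N$ when it is finite. Hence $\epsilon^2N\to+\infty$ as $\epsilon\to0$, and (b) fails by Theorem \ref{thm:sharp}.

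Now fix $\epsilon$, and choose $k_1<k_2<\cdots$ with $j\epsilon^2\leq\lambda E_{k_j}$. Apply Theorem \ref{thm:lower} with $\epsilon_k=\epsilon$ at these indices and $\epsilon_k=0$ elsewhere. The resulting run violates (c).
\end{proof}

\section{Metropolis-Based Non-Monotone Rules}

Given $\sigma,\theta>0$, the Metropolis-based rule of \cite{GS2} uses
\begin{equation}
\nu_{k,l}=\sigma(k+1)^{-\max\{\theta,\ f(x_k+\alpha_k\beta^ld_k)-f(x_k)\}}.
\label{eq:metro}
\end{equation}
These terms depend on the trial point, and they are bounded by $\nu_k=\sigma(k+1)^{-\theta}$. The upper bounds in the next theorem follow from the summation argument of \cite{GS2}, as carried out in \cite{AG}. Our contribution is the lower bounds.

\begin{theorem}
\label{thm:metro}
Let $L\geq C_1/(\beta\alpha_0)$, $\Delta>0$ and $c_1\leq1\leq c_2$. Consider Algorithm 1 with rule (\ref{eq:metro}), under A1--A3 and $f(x_0)-f_{low}\leq\Delta$. As $\epsilon\to0$, the worst-case number of iterations needed to reach $\|\nabla f(x_k)\|\leq\epsilon$ is
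\begin{equation*}
\Theta(\epsilon^{-2})\ \text{ if }\theta>1,\qquad\Theta(\epsilon^{-2}\log(1/\epsilon))\ \text{ if }\theta=1,\qquad\Theta(\epsilon^{-2/\theta})\ \text{ if }\theta<1.
\end{equation*}
\end{theorem}

\begin{proof}
In the three cases, $S_T$ has order $1$, $\log T$ and $T^{1-\theta}$, respectively. Hence, for fixed $a,\lambda,\Delta>0$, the number $T_a$ in Corollary \ref{cor:moderate} has the stated order, and so does $N(\lambda,\Delta,\epsilon)$. Theorem \ref{thm:sharp} gives the upper bounds.

For the lower bounds, let $\lambda=L/C_1$, and choose $n$ such that $\nu_k\leq\theta$ for $k\geq n$. We may decrease $\Delta$, since this only shrinks the class of problems. By Lemma \ref{lem:rec}(a), we can thus assume that $E_n\leq\theta$ for every $\epsilon$. Then $E_{k+1}-E_k\leq\theta$ for all $k$.

Consider the run of the gradient instance used in Theorem \ref{thm:sharp}. By Theorem \ref{thm:lower}, its accepted steps satisfy $f(x_{k+1})-f(x_k)\leq\theta$, so (\ref{eq:metro}) equals $\nu_k$ at these trial points. Its rejected steps are also rejected under (\ref{eq:metro}), because $\nu_{k,l}\leq\nu_k$. Therefore rule (\ref{eq:metro}) produces the same iterates, and it needs at least $N(\lambda,\Delta,\epsilon)$ iterations.
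\end{proof}

\begin{remark}
For $\theta<1$, one function can serve for all $\epsilon$. Apply Lemma \ref{lem:interp} with
\begin{equation*}
v_k=\sigma/4,\qquad\gamma_k^2=\nu_k/(2\alpha_0),\qquad h_k=\alpha_0\gamma_k,\qquad\mu=2/\alpha_0.
\end{equation*}
Then $\mu h_k^2=\nu_k\geq\rho\alpha_0\|\nabla f(x_k)\|^2$. Hence steepest descent with rule (\ref{eq:metro}) accepts the step size $\alpha_0$ at every iteration, after rejecting $\alpha_0/\beta$ when $k\geq1$. It follows that $\|\nabla f(x_k)\|^2\geq\sigma(k+1)^{-\theta}/(2\alpha_0)$ for all $k$. The argument uses only that $\nu_{k,l}\leq\nu_k$, with equality when the trial value does not exceed $f(x_k)$. The modified rule in \cite{AG} also has this property, so the order $\epsilon^{-2/\theta}$ in Theorem 2.2 of that paper cannot be improved.
\end{remark}

\section{Conclusion}

We have shown that the worst-case complexity of the non-monotone framework of \cite{SAC,GS2} is given by the recursion (\ref{eq:rec}) for every prescribed sequence of relaxation terms, up to a constant factor in the Lipschitz constant. For sequences with large isolated terms, this gives bounds that cannot be obtained from the partial sums. For sequences of moderate growth, it shows that the partial sums give the right answer. Condition A4$^*$ is necessary and sufficient for global convergence on the whole problem class.

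Our upper bound applies to any rule for choosing the terms. The lower bounds concern prescribed sequences and the Metropolis-based rules; a rule that ties $\nu_k$ to the past iterates may do better than a prescribed sequence that dominates it. We have not treated H\"older continuous gradients or constraints, as in \cite{PG}, and it remains open which recursion describes those settings.

\end{document}
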